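# When can screening replace selection in Markov neighborhood regression? A sharp threshold for the likelihood ratio test

Claude

*Autonomous unpublished manuscript*

Markov neighborhood regression tests one coefficient of a high-dimensional generalized linear model by refitting on the union of two selected sets, one chosen for the response and one for the tested feature. It has been proposed that both sets can be found by marginal screening, provided that $o(n)$ features are kept. This article determines when the resulting test is valid. Its error is governed by the irrelevant features that enter *both* sets. Suppose that there are $n^{\kappa}$ features, each screen keeps $n^{\mu}$ of them, and a null feature has marginal correlation $\rho\ne0$ with the response. Then the type I error tends to the nominal level if $\mu<\frac12+\frac14(1-|\rho|)(2\kappa-1)$, and to one if the inequality is reversed. This is proved for linear and logistic regression under short-range dependence, up to the customary size $n/\log n$ for Gaussian irrelevant features and for $\mu<2/3$ with mixed ones. For independent Gaussian irrelevant features, we also obtain an exact finite-sample distribution and a corrected test.

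**KEYWORDS**
double selection, likelihood ratio test, Markov blanket, spurious correlation, sure independence screening

## 1 | INTRODUCTION

Many genomic studies require a *P*-value for each of thousands of features, although only a few hundred subjects are available. Markov neighborhood regression (MNR) [1] obtains each *P*-value from a small regression. This regression adjusts for the selected predictors of the response and for the estimated Markov blanket of the tested feature. Sun and Liang [2] extended MNR to generalized linear models (GLMs) with mixed features. In their Remark 2, they propose to replace both selection steps by sure independence screening [3,4], and to allow the likelihood ratio test (LRT) $o(n)$ features instead of $o(\sqrt n)$. The chi-square approximations cited in support [5,6] concern subsets fixed in advance. A screened subset, however, consists mostly of features chosen for their accidental fit to the same data. What do these features do to the test?

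Earlier work does not settle this question. Spurious features are known to deflate the residual variance [7]. The theory of double selection [8,9] justifies refitting on a union of two sets without assuming sure screening, but it needs selected sets of size $o(\sqrt n/\log p)$. Naive refitting is also valid when the selected set is asymptotically nonrandom [10], which fails here. Lee and Taylor [11] give an exact truncated Gaussian test after marginal screening in linear regression with known variance, but they do not determine when the ordinary test works.

We show that the barrier at $\sqrt n/\log p$ applies to the *intersection* of the two sets. If the intersection is smaller than this, the LRT is valid even with $n/\log n$ retained features, although the residual variance is then wrong by a constant factor. If it is larger, the LRT rejects a true null hypothesis with probability tending to one, although every confounder is in the model.

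Section 2 describes the procedure, Section 3 states the results, and Section 4 gives examples. Section 5 discusses their scope. All proofs are in Appendix A.

## 2 | A BRIEF REVIEW OF MNR WITH SCREENING

We observe $n$ independent samples of a response $Y$ and of features with mean 0 and variance 1. Write $X=X_j$ for the tested feature. The *core* $C$ consists of the constant 1, the other true predictors of $Y$, and the Markov blanket of $X$. The remaining features $Z=(Z_1,\dots,Z_p)$ are called *irrelevant*. The analyst does not know this partition.

As for a continuous node of a mixed graphical model [12], we assume that

$$X=C^T\pi+u,\qquad u\sim\mathcal N(0,\tau^2)\ \text{ independent of }(C,Z).\tag{1}$$

The response follows either a linear regression with $\mathcal N(0,\sigma^2)$ errors or a logistic regression. Its linear predictor is $\beta_jX+C^T\gamma$.

We use the same letters for variables and their data columns. Let $e_Y$ and $e_X$ be the columns $Y$ and $X$, centered and scaled to unit length. Then $r=e_Y^Te_X$ is their sample correlation.

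> **Algorithm 1.** MNR with screening
>
> (a) Let $A$ index the $m$ features $X_k$, $k\ne j$, with the largest scores $|X_k^Te_Y|$.
>
> (b) Let $B$ index the $m$ features $X_k$, $k\ne j$, with the largest scores $|X_k^Te_X|$.
>
> (c) Fit the GLM on an intercept and the features in $A\cup B$, with and without $X$, estimating $\sigma^2$ in the linear case. Let $T$ be the square root of the LRT statistic, with the sign of $\hat\beta_j$. Compare $T^2$ with $\chi_1^2$.

We say that *screening succeeds* if $A\cup B$ contains all core features. We study the test in this favorable case.

## 3 | THE TEST STATISTIC AFTER DOUBLE SCREENING

### 3.1 | An exact distribution

Let $P$ be the projection onto the intercept and the retained columns, and let $\nu=n-\operatorname{rank}P$. Let $R$ be the sample partial correlation of $X$ and $Y$ given these columns. Then

$$r=r_0+r_1R,\qquad r_0=e_Y^TPe_X,\qquad r_1=\|(I-P)e_Y\|\,\|(I-P)e_X\|.$$

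Let $t_A$ and $t_B$ be the smallest scores admitted in steps (a) and (b), and let $p_0$ be the number of discarded features. Let $\Psi(x)$ be the probability of $[-t_A,t_A]\times[-t_B,t_B]$ under the standard bivariate normal law with correlation $x$.

**Theorem 1** (Exact distribution). *Consider linear regression with $n\ge2m+3$, and let $Z\sim\mathcal N(0,I_p)$ be independent of $C$. Condition on $A$, $B$, $Y$, the retained columns, $PX$ and $\|X\|$. If screening succeeds, then $R$ has density on $(-1,1)$ proportional to*

$$(1-x^2)^{(\nu-3)/2}\,\exp\Big\{\frac{\beta_j}{\sigma^2}\|(I-P)X\|\,\|(I-P)Y\|\,x\Big\}\,\Psi(r_0+r_1x)^{p_0}.\tag{2}$$

*For $\beta_j=0$, the same holds for a logistic response whenever $PY\neq Y$.*

The proof combines the conditioning principle of selective inference [13] with the use of the Gaussian law of $X$ to calibrate a regression test [14]. The additional step is to integrate out the discarded features.

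*Remark 1* (A corrected test). Everything in (2) except $\beta_j/\sigma^2$ is observed. One-dimensional integration therefore gives a *P*-value, and in the linear case a confidence interval for $\beta_j/\sigma^2$. Both are exact given that screening succeeds.

*Remark 2* (The source of the bias). The first two factors of (2) form the classical law. With a single screen that retains the core, the third factor would not depend on $x$, and the usual *t*-test would be exact.

With two screens, Plackett's identity [15] gives $\Psi'(x)=2\{f_x(t_A,t_B)-f_x(t_A,-t_B)\}$, where $f_x$ is the bivariate normal density. This derivative has the sign of $x$. The partial correlation is thus pushed in the direction of the marginal correlation, which restores part of the confounding. The effect is analogous to Berkson's bias [16], with features being selected in place of subjects.

### 3.2 | A sharp threshold

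From now on, let

$$p=n^{\kappa+o(1)},\qquad m=n^{\mu+o(1)}=O(n/\log n),\qquad \kappa>1,\quad 0<\mu\le1.\tag{3}$$

Put $t^2=2\log(p/m)$ and $\lambda=mt^2/n$, so that $\lambda$ is bounded. Let $\bar Y=(Y-\mathbb EY)/\sigma_Y$ be the standardized response, and let $G$ be an independent standard normal variable. Define

$$q_X=(\tau^{-2}+\lambda)^{-1},\qquad q_Y=\mathbb E\operatorname{Var}\big(\bar Y\mid C,\ G+\sqrt\lambda\,\bar Y\big).$$

Let $N$ be the number of irrelevant features in $A\cap B$.

Assumptions 1 to 3 in Appendix A require sure screening, sub-Gaussian features and short-range dependence. Under them, $q_X$ and $q_Y$ are bounded away from zero.

**Theorem 2** (Null distribution of the LRT). *Suppose that $\beta_j=0$, that $\operatorname{corr}(X,Y)\to\rho\ne0$, and that (1), (3) and Assumptions 1 to 3 hold. Suppose also that either (i) $\mu<2/3$, or (ii) $Z$ is Gaussian given $C$. Then, for both linear and logistic regression,*

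$$T=T_0+\{1+o_P(1)\}\,\operatorname{sgn}(\rho)\,\frac{\sqrt{q_Xq_Y}}{(1+|\rho|)^2}\cdot\frac{2N\log(p/m)}{\sqrt n},\qquad T_0\xrightarrow{d}\mathcal N(0,1).\tag{4}$$

*Moreover,*

$$\frac{\log(1+N)}{\log n}\xrightarrow{P}\max(\zeta,0),\qquad \zeta=\kappa-\frac{2(\kappa-\mu)}{1+|\rho|}.\tag{5}$$

Comparing $\zeta$ with $1/2$ gives the threshold.

**Corollary 1.** *Under the conditions of Theorem 2, let*

$$\mu_*=\frac12+\frac{(1-|\rho|)(2\kappa-1)}{4}.$$

*The rejection probability of the level-$\alpha$ LRT tends to $\alpha$ if $\mu<\mu_*$, and to 1 if $\mu>\mu_*$.*

*Remark 3* (A diagnostic). By (4), the test is valid whenever $|A\cap B|\log p=o_P(\sqrt n)$. This quantity is available as soon as the two lists have been computed.

*Remark 4* (Overfitting without distortion). In linear regression under (ii), the variance estimate equals $\sigma^2/(1+\lambda\sigma^2/\sigma_Y^2)+o_P(1)$. It is therefore inconsistent at $m=n/\log n$. Even so, the limiting variance of $T_0$ is exactly 1.

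### 3.3 | Other selection rules

Validity under a small overlap is not special to marginal screening. Split the retained irrelevant features into connected components of the dependence graph in Assumption 3. Let $J$ be the total size of the components that meet both $A$ and $B$. For independent irrelevant features, $J=N$.

**Theorem 3** (Arbitrary rules). *Let $A$ be any set computed without using $X$, and let $B$ be any set computed without using $Y$, both of size at most $m$. Suppose that $\beta_j=0$, that $\mu<2/3$, and that (1), (3) and Assumptions 1 to 3 hold. Then*

$$T=T_0+O_P(1)\,\frac{J\log p}{\sqrt n},\qquad T_0\xrightarrow{d}\mathcal N(0,1).$$

The sets may come, for example, from the Lasso, SCAD, MCP or iterated screening, with any tuning that meets these conditions.

## 4 | EXAMPLES

### 4.1 | One confounder

Let the core contain one Gaussian or binary feature, with fixed nonzero coefficients in the models for both $X$ and $Y$. Let the irrelevant features be independent standard normal variables, independent of the core. The confounder has scores of order $\sqrt n$, while all other scores are $O_P(\sqrt{\log p})$. Hence screening succeeds with probability tending to one.

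Take $m=\lfloor n/\log n\rfloor$. By Corollary 1, the type I error tends to one if

$$|\rho|>\frac{2\kappa-3}{2\kappa-1},$$

and to $\alpha$ if the inequality is reversed. For $\kappa\le3/2$, any fixed amount of confounding destroys the test. For $p=n^2$, the critical correlation is $1/3$. Adding irrelevant features can thus restore validity, because it reduces the overlap of the two lists.

### 4.2 | Banded Gaussian graphical models

Let the features be Gaussian, with a precision matrix of fixed bandwidth and eigenvalues bounded away from zero and infinity. Suppose that the core has bounded size, and that each core feature has correlation bounded away from zero with $X$ or $Y$. Screening again succeeds.

Inverses of such band matrices decay exponentially away from the diagonal [17]. Assumptions 2 and 3 therefore hold, with $O(\log p)$ nonregular features and $O(\log p)$ neighbors per feature. The threshold is the same as in Section 4.1.

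## 5 | DISCUSSION

The condition $|A\cup B|=o(n)$ does not suffice for MNR with screening, and the condition $|A\cup B|=o(\sqrt n)$ is not necessary. The critical exponent $\mu_*$ always exceeds $1/2$. It approaches $1/2$ as $|\rho|\to1$, so no larger exponent works for all strengths of confounding. The null features most at risk are those strongly correlated with true predictors, which are the ones that the Markov blanket is meant to protect.

The results have limits. The tested feature is conditionally Gaussian, and screening uses marginal scores of features standardized in the population. Theorem 2 does not cover $\rho=0$, or non-Gaussian irrelevant features with $\mu\ge2/3$. The exact correction requires independent Gaussian irrelevant features. No simulations are reported.

## APPENDIX A

### A.1 Assumptions and notation

We write "whp" for "with probability tending to one". Matrix norms are operator norms unless marked otherwise.

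**Assumption 1.** The variance $\tau^2$ and the error variance of the linear model are fixed and positive. Also $\|\gamma\|=O(1)$, $\dim C=o(m)$, and screening succeeds whp.

**Assumption 2.** $Z=\Gamma^TC+\tilde Z$, where $\tilde Z$ is centered, independent of $C$, and has covariance matrix $\Sigma$. Linear combinations of $(C,\tilde Z)$ with unit coefficient vectors have uniformly bounded sub-Gaussian norms, and second moments bounded away from zero. All but $n^{o(1)}$ columns of $\Gamma$ have norm at most $n^{-1/2}$. The corresponding features are called *regular*.

**Assumption 3.** There is a graph on $\{1,\dots,p\}$ of maximum degree $n^{o(1)}$ such that, for distinct non-neighbors $k$ and $l$, the law of $(\tilde Z_k,\tilde Z_l)$ is within total variation distance $p^{-4}$ of the product of its marginals.

Let $\Sigma^\circ$ be $\Sigma$ with the entries of non-neighbors set to zero. By Hölder's inequality these entries are $O(p^{-3})$, so $\|\Sigma-\Sigma^\circ\|_F=O(p^{-2})$.

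### A.2 Proof of Theorem 1

Fix sets $A_0$ and $B_0$ whose union $D_0$ contains the core features, and define $P$, $t_A$ and $t_B$ from them. Let $\mathcal F$ be generated by $Y$, the columns in $D_0$, $PX$ and $\|X\|$. Given $\mathcal F$, the column $X$ is determined by the unit vector $\omega$ in the direction of $(I-P)X$.

Given the columns in $D_0$, the density of $(X,Y)$ is proportional to

$$\exp\big\{-\|X-C\pi\|^2/(2\tau^2)-\|Y-\beta_jX-C\gamma\|^2/(2\sigma^2)\big\}.$$

It depends on $\omega$ only through $\beta_jX^T(I-P)Y/\sigma^2$. A coordinate of a uniform unit vector in $\mathbb R^\nu$ has density proportional to $(1-x^2)^{(\nu-3)/2}$. The first two factors of (2) therefore give the law of $R$ given $\mathcal F$. If $\beta_j=0$, then $\omega$ is uniform for a logistic response as well.

The event $\{A=A_0,B=B_0\}$ is the intersection of two events. The first says that $A_0$ and $B_0$ have the highest scores within $D_0$, and it belongs to $\mathcal F$. The second says that every feature outside $D_0$ has scores below $t_A$ and $t_B$.

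Given $(\mathcal F,\omega)$, the pairs $(Z_k^Te_Y,Z_k^Te_X)$, $k\notin D_0$, are independent standard bivariate normal vectors with correlation $r_0+r_1R$. The second event thus has conditional probability $\Psi(r_0+r_1R)^{p_0}$. Bayes' formula gives (2). ∎

### A.3 Two lemmas

From here on, $\beta_j=0$, so $u$ is independent of $(Y,C,Z)$. We force the core into the model, which leaves $T$ unchanged whp. We may then replace $X$ by $u$ and $Z$ by $\tilde Z$ in the regression.

The sets $A$ and $B$ now list irrelevant features only, and $\mathcal C$ denotes the data $(Y,X,C)$. For Theorem 2 we take $\rho>0$, changing the sign of $X$ if necessary.

#### A.3.1 Interaction of the two lists

For $\mathcal C$-measurable vectors $f,g\in\mathbb R^n$ of norm $O_P(1)$, define

$$Q(D)=f^T\tilde Z_D\Sigma_{DD}^{-1}\tilde Z_D^Tg,\qquad \mathcal I=Q(A)+Q(B)-Q(A\cup B).$$

Since $\max_k(|\tilde Z_k^Tf|+|\tilde Z_k^Tg|)=O_P(\sqrt{\log p})$, we have $|Q(D)|\le O_P(\log p)|D|$ uniformly in $D$. Replacing $\Sigma$ by $\Sigma^\circ$ costs $o_P(1)$ and makes $Q$ additive over connected components. Hence

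$$\mathcal I=\sum_K\{Q(A\cap K)+Q(B\cap K)-Q(K)\}+o_P(1),\tag{A1}$$

where $K$ runs over the components of $A\cup B$ that meet both lists.

Call a vector *flat* if whp it has norm $O(1)$ and entries $O(n^{-1/4})$. Both $e_Y$ and $e_X$ are flat. Put

$$a=\tilde Z^Te_Y,\qquad b=\tilde Z^Te_X,\qquad h=\frac{e_Y+e_X}{1+r},\qquad\text{so that}\quad\|h\|^2=\frac2{1+r}.$$

**Lemma 1.** *Under the conditions of Theorem 2, (5) holds. For flat $f$ and $g$,*

$$\mathcal I=\{(f^Th)(g^Th)+o_P(1)\}\,t^2N+o_P(\sqrt n),\tag{A2}$$

$$Q(A\cup B)=mt^2\{(f^Te_Y)(g^Te_Y)+(f^Te_X)(g^Te_X)+o_P(1)\}.\tag{A3}$$

*Proof.* Condition on $\mathcal C$. We may assume that the vectors are flat, that $r\to\rho$, and that $\|C\|=O(\sqrt n)$. The scores of a regular feature then differ from $|a_k|$ and $|b_k|$ by $O(1)$, and $\Sigma_{kk}=1-O(1/n)$.

For flat $v,v'$ and $\xi=\tilde Z_k^Tv+\tilde Z_l^Tv'$, expanding the cumulant generating function of each row gives

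$$\log\mathbb Ee^{t\xi}=\tfrac12t^2\operatorname{Var}(\xi)+O(t^3n^{-1/4}).\tag{A4}$$

*Step 1: The cut-offs.* By (A4) and the Gärtner-Ellis theorem [18], $(a_k,b_k)/t$ obeys the large deviation principle of the corresponding Gaussian pair, with speed $t^2$. This holds along every sequence of regular indices. Since $e^{-t^2/2}=m/p$, for fixed $x>0$ we get

$$\mathbb P(|a_k|>xt)=(m/p)^{x^2+o(1)},\qquad \mathbb P(|a_k|\wedge|b_k|>xt)=(m/p)^{2x^2/(1+\rho)+o(1)}.$$

By Assumption 3, a count of events that each involve one column has variance at most $1+n^{o(1)}\times\text{mean}$. Such a count is concentrated when its mean is a positive power of $n$. Thus, for each fixed $\eta>0$, whp every regular $k$ satisfies

$$|a_k|>(1+\eta)t\ \Rightarrow\ k\in A\ \Rightarrow\ |a_k|>(1-\eta)t,$$

and likewise for $b$ and $B$. Counting joint exceedances and letting $\eta\downarrow0$ proves (5).

Call a collection *rare* if whp it has at most $n^{\zeta-c}+n^{o(1)}$ members for some $c>0$. Its size is then $o_P(N+n^{1/4})$.

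*Step 2: Components.* By Assumption 2, there is $\varrho<1$ with $|\Sigma_{kl}|\le\varrho$ for all $k\ne l$. If $k\in A$ and $l\in B$ are distinct and regular, then $|a_k\pm b_l|>2(1-\eta)t$ for one choice of sign. Both sums have variance at most $2(1+r\varrho)$. By (A4) and Chernoff's bound, this event has probability at most

$$(m/p)^{2(1-\eta)^2/(1+\rho\varrho)+o(1)}.$$

For small $\eta$, the exponent exceeds $2/(1+\rho)$. Neighboring pairs with $k\in A$ and $l\in B$ are therefore rare. The same bound shows that features $k\in A\cap B$ with $a_kb_k<0$ are rare. With $1+\varrho$ in place of $1+\rho\varrho$, it shows that only $O_P(mn^{-c})$ neighboring pairs lie in the same list.

If $s$ given regular features are all retained, at least half of them lie in one list. Some signed sum of their $a_k$ or $b_k$ then exceeds $st/4$. By sub-Gaussianity, this has probability $O_s(e^{-cst^2})$. There are at most $pn^{o(1)}$ connected sets of a fixed size $s$. Taking $s$ large shows that whp all connected sets of retained regular features have bounded size. Components containing a nonregular feature thus have total size $n^{o(1)}$.

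A component of size at least 2 that meets both lists contains distinct neighbors $k\in A$ and $l\in B$. So, apart from a rare set of features, the components in (A1) are regular singletons in $A\cap B$.

*Step 3: Location of the common features.* Fix $\delta>0$. Suppose that a regular $k\in A\cap B$ has $a_k$ and $b_k$ of common sign $\varsigma$, and that

$$\pm(\varsigma\tilde Z_k^Tf-tf^Th)>\delta t.$$

For $\delta'>0$, this implies

$$\varsigma\tilde Z_k^T(h\pm\delta'f)>t\{(1-\eta)\|h\|^2\pm\delta'f^Th+\delta\delta'\}.$$

By (A4), the probability of the last event is at most

$$\exp\big[-t^2\big\{\tfrac12\|h\|^2-\eta\|h\|^2+\delta\delta'-\tfrac12\delta'^2\|f\|^2+o(1)\big\}\big].$$

Choose $\delta'$ small and then $\eta$ small. The bound becomes $(m/p)^{\|h\|^2+c}$, so these features are rare. The same holds for $g$.

Every other singleton in (A1) contributes $Q(\{k\})=t^2\{(f^Th)(g^Th)+O(\delta)\}$. Rare features contribute $O_P(t^2)$ each, uniformly. Letting $\delta\downarrow0$ proves (A2).

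Finally, $\zeta<\mu$. Hence all but $o_P(m)$ retained features are regular singleton components lying in exactly one list. Repeating Step 3 with $e_Y$ in place of $h$ for $A$, and with $e_X$ for $B$, proves (A3). ∎

#### A.3.2 Quadratic approximation of the likelihood

Let $\varphi(x)=x^2/2$ for linear regression and $\varphi(x)=\log(1+e^x)$ for logistic regression. For a design matrix $\hat V$, put

$$\mathcal L(\theta)=\sum_i\{\varphi(\hat V_i^T\theta)-Y_i\hat V_i^T\theta\}.$$

**Lemma 2.** *Let $V$ have independent, identically distributed rows satisfying the moment bounds of Assumption 2. Let $\|\theta^*\|=O(1)$ and $H=\mathbb E\{\varphi''(V_1^T\theta^*)V_1V_1^T\}$. Let $D$ be a random member of a fixed family of $e^{o(n)}$ column sets, each of size $o(n)$ and containing the support of $\theta^*$.*

*Suppose that $\|\hat V-V_D\|=o_P(\sqrt n)$ and $\|\nabla\mathcal L(\theta^*)\|=o_P(n)$. Then the minimizer $\hat\theta$ exists whp, and for any $\theta=\theta^*+o_P(1)$,*

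$$\hat\theta-\theta=-\{H_{DD}^{-1}+o_P(1)\}\nabla\mathcal L(\theta)/n.\tag{A5}$$

*If $c^T\hat\theta=o_P(\|c\|)$, then imposing $c^T\theta=0$ increases the minimum of $2\mathcal L$ by*

$$\{1+o_P(1)\}\,n(c^T\hat\theta)^2/(c^TH_{DD}^{-1}c).\tag{A6}$$

*Proof.* Restricting the expectation to the event that $|V_1^T\theta^*|$ is below a large constant shows that the eigenvalues of $H$ are bounded below.

Bernstein's inequality, a net argument [19] and a union bound over the family give $\|V_D\|=O_P(\sqrt n)$. They also show that the Hessian for $V_D$ at $\theta^*$ is $n\{H_{DD}+o_P(1)\}$. A further union bound over sets of $o(n)$ rows shows that the corresponding submatrices of $V_D$ all have norm $o_P(\sqrt n)$.

On any shrinking ball around $\theta^*$, we have $\|\hat V\theta-V_D\theta^*\|=o_P(\sqrt n)$. Since $\varphi''$ is bounded and Lipschitz, the weights change by $o(1)$ outside a set of $o(n)$ rows, and they are bounded on that set. Thus $\nabla^2\mathcal L=n\{H_{DD}+o_P(1)\}$ uniformly on the ball. The claims follow by convexity and Taylor's theorem. ∎

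For logistic regression, $T^2$ equals the increase (A6). For linear regression, $T^2$ is $1+o_P(1)$ times this increase divided by the mean squared residual.

### A.4 Proof of Theorem 3 and of Theorem 2 under (i)

We use a higher-order likelihood expansion, in the manner of Reference 20, uniformly over subsets. Put $V=(C,\tilde Z)$, $\vartheta=C\gamma$, $\epsilon=Y-\varphi'(\vartheta)$ and $W=\operatorname{diag}\varphi''(\vartheta)$. Let $\bar w=\mathbb EW_{11}$ and $\sigma^2=\mathbb E\epsilon_1^2$.

The matrix $H$ is block diagonal, with block $\bar w\Sigma$ for $\tilde Z$. Adding the regressor $u$ adds a diagonal block $\bar w\tau^2$.

Write $\lesssim$ for a bound that holds whp up to a factor $n^{o(1)}$, uniformly over sets $D$ consisting of the core and at most $2m$ other features. Bernstein's inequality and nets, with $u$ truncated at $\log n$, give

$$\|V_D^T\epsilon\|+\|V_D^TWu\|+\|V_D^TWV_D-nH_{DD}\|+\Big\|\sum_iu_i\varphi'''(\vartheta_i)V_{iD}V_{iD}^T\Big\|\lesssim\sqrt{nm}.$$

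We also need a cubic bound. For a unit vector $v$, let $x_i=(|V_i^Tv|-\log n)_+$. Then $\mathbb Ee^{cx_i^2}\le1+1/n$, so $\mathbb P(\sum_i x_i^2>x)\le e^{1-cx}$. A union bound over nets gives

$$\sup_{\|v\|=1}\|V_Dv\|_3\lesssim n^{1/3}+\sqrt m\lesssim n^{1/3}.$$

Now let $D$ be the retained set, and let $\hat\delta$ be the estimation error of the fit without $u$. Lemma 2 gives $\|\hat\delta\|\lesssim\sqrt{m/n}$. Expanding the likelihood equations and using the cubic bound gives

$$\|\hat\delta-H_{DD}^{-1}V_D^T\epsilon/n\|\lesssim m/n.$$

Expand the score for $u$ at this fit to second order, with a cubic remainder. By the preceding bounds,

$$\mathcal S:=u^T\{Y-\varphi'(\vartheta+V_D\hat\delta)\}=u^T\epsilon-\frac1nu^TWV_DH_{DD}^{-1}V_D^T\epsilon+O_P(m^{3/2}n^{-1/2+o(1)}).$$

The remainder is $o_P(\sqrt n)$ because $\mu<2/3$. The bilinear term is the sum of a core term and $Q(A\cup B)/\bar w$, where $f=Wu/\sqrt n$ and $g=\epsilon/\sqrt n$.

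The core term and $Q(A)$ are linear in $u$. Their coefficient vectors are independent of $u$ and have norm $\lesssim\sqrt m$. Similarly, $Q(B)$ is linear in $\epsilon$, with a coefficient vector of norm $\lesssim\sqrt m$ that is determined by the features. All three terms are therefore $o_P(\sqrt n)$.

Apply (A5) at the fit without $u$, and then (A6). This gives

$$T=\{1+o_P(1)\}\frac{\mathcal S}{\tau\sigma\sqrt n}=\frac{u^T\epsilon}{\tau\sigma\sqrt n}+\{1+o_P(1)\}\frac{\mathcal I}{\bar w\tau\sigma\sqrt n}+o_P(1).$$

The first term is asymptotically standard normal. Theorem 3 now follows from (A1).

For marginal screening, the law of large numbers gives

$$f^Th=\frac{\bar w\tau^2}{1+\rho}+o_P(1),\qquad g^Th=\frac{\sigma^2}{\sigma_Y(1+\rho)}+o_P(1).$$

Here $\lambda\to0$, so $\sqrt{q_Xq_Y}=\tau\sigma/\sigma_Y+o(1)$. Substituting (A2) proves (4). ∎

### A.5 Proof of Theorem 2 under (ii)

By passing to subsequences, we may assume that $\lambda$ and $q_Y$ converge.

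#### A.5.1 Reduction to two proxies

Let $E=(e_Y,e_X)$, and let $P_E$ be the projection onto its span. The dual basis of this span is

$$f=\frac{e_Y-re_X}{1-r^2},\qquad g=\frac{e_X-re_Y}{1-r^2},$$

so $P_Ev=(f^Tv)e_Y+(g^Tv)e_X$. Put $a'=\tilde Z^Tf$, $b'=\tilde Z^Tg$, $D=A\cup B$ and $d=|D|$. Then

$$\tilde Z_D\Sigma_{DD}^{-1/2}=EU+\Xi,\qquad U=(a'_D,b'_D)^T\Sigma_{DD}^{-1/2}.$$

Given $(\mathcal C,a,b)$, the set $D$ and the matrix $U$ are fixed, and $\Xi$ has independent $\mathcal N(0,I-P_E)$ columns. By rotation invariance, the conditional law of the column span depends on $U$ only through $UU^T$.

Take a standard Gaussian array independent of the data. Let $G_1$ and $G_2$ be its first two columns, and let $G_0$ consist of the next $d-2$. Define

$$U_0=(f,g)^TG_0,\qquad M=UU^T-U_0U_0^T.$$

We have $U_0U_0^T=d(E^TE)^{-1}+O_P(\sqrt m)$. By (A3), $M=n\lambda\{I_2+o_P(1)\}$. So whp $M=LL^T$, where $L$ is lower triangular with

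$$L_{11},L_{22}=\sqrt{n\lambda}\{1+o_P(1)\},\qquad L_{21}=M_{12}/L_{11}=o_P(\sqrt n).$$

Define the two proxies

$$\begin{aligned}S_1&=G_1+(L_{11}-f^TG_1)e_Y+(L_{21}-g^TG_1)e_X,\\ S_2&=G_2-(f^TG_2)e_Y+(L_{22}-g^TG_2)e_X.\end{aligned}\tag{A7}$$

The matrix $(G_0,S_1,S_2)$ equals $E(U_0,L)$ plus independent $\mathcal N(0,I-P_E)$ columns, and $U_0U_0^T+LL^T=UU^T$. Since $T$ depends on $\tilde Z_D$ only through its span, we may compute $T$ from $(G_0,S_1,S_2)$.

The screened features thus act as $d-2$ fresh noise features, one noisy copy of $Y$ and one noisy copy of $X$.

#### A.5.2 The link between the proxies

We claim that

$$M_{12}=\sqrt n\,\Omega-\{(1+\rho)^{-2}+o_P(1)\}t^2N+o_P(\sqrt n),\tag{A8}$$

where $\Omega$ is a function of $(\mathcal C,a,b)$ that, given $\mathcal C$, is asymptotically $\mathcal N\{0,2\lambda/(1-\rho^2)\}$.

Put $F(D)=Q(D)+|D|r/(1-r^2)$, so that $M_{12}=F(A\cup B)+O_P(\sqrt m)$. Since $f^Th=g^Th=1/(1+r)$, equation (A2) gives (A8) with $\sqrt n\,\Omega=F(A)+F(B)$. It remains to find the law of $\Omega$.

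Given $\mathcal C$, the vector $b'\sim\mathcal N\{0,\Sigma/(1-r^2)\}$ is independent of $a$, and hence of $A$. Since $a'=a-rb'$,

$$F(A)=a_A^T\Sigma_{AA}^{-1}b'_A-r\Big\{b_A'^T\Sigma_{AA}^{-1}b'_A-\frac{|A|}{1-r^2}\Big\}=a_A^T\Sigma_{AA}^{-1}b'_A+O_P(\sqrt m).$$

The symmetric identity holds for $B$. If $\lambda\to0$, both $F(A)$ and $F(B)$ are $o_P(\sqrt n)$, which proves the claim in that case.

Otherwise, choose a $\mathcal C$-measurable cut-off that is exceeded by the response scores of $m$ regular features in expectation. Let $A^*$ be the set of regular features exceeding it, and define $B^*$ likewise. By Step 1 of Lemma 1, the cut-offs are $t\{1+o(1)\}$ and $|A^*|=m+o_P(m)$. As $A^*$ and the regular part of $A$ are nested, $|A\triangle A^*|=o_P(m)$.

All but $o_P(m)$ members of $A$ are isolated and regular. Hence $\Sigma_{AA}^{-1}a_A$, padded with zeros, is within $o_P(\sqrt n)$ of $(a_k1\{k\in A^*\})_k$. Both vectors are independent of $b'$. Arguing in the same way for $B$,

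$$\sqrt n\,\Omega=\sum_k\omega_k+o_P(\sqrt n),\qquad \omega_k=a_kb'_k1\{k\in A^*\}+b_ka'_k1\{k\in B^*\}.$$

Replacing $\Sigma$ by $\Sigma^\circ$ changes the law of $(a,b)$ by $O(p^{-2})$ in total variation. After this replacement, the $\omega_k$ are centered and have a dependency graph with neighborhoods of size at most $\Delta=n^{o(1)}$. The sums of their third and fourth absolute moments are at most $mn^{o(1)}$.

The squares of the two terms of $\omega_k$ contribute $\{2+o(1)\}mt^2/(1-r^2)$ to the variance $s^2$ of the sum. By the probability bounds in Steps 1 and 2 of Lemma 1, all cross terms contribute $O(mn^{-c})$.

For such sums, the Wasserstein distance from $\sum_k\omega_k/s$ to $\mathcal N(0,1)$ is at most an absolute constant times

$$\Delta^2s^{-3}\sum_k\mathbb E|\omega_k|^3+\Delta^{3/2}s^{-2}\Big(\sum_k\mathbb E\omega_k^4\Big)^{1/2};$$

see Section 3.2 of Reference 21. This bound tends to zero, which proves the claim.

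#### A.5.3 The fitted coefficients

Let $S^*=G_1+\sqrt\lambda\,\bar Y$. By Bayes' formula, $Y$ given $(C,S^*)$ again follows a linear or a logistic model, with bounded coefficient vector $\theta^*$. Let $\phi$ be its dispersion, equal to 1 in the logistic case. Let $W^*$ be its weight matrix, $\bar w^*=\mathbb EW^*_{11}$, and let $\sigma_Y\bar\epsilon$ be its error.

Then $\phi\bar w^*=\sigma_Y^2q_Y$. With $\chi=\sigma_Y/\bar w^*$, the coefficient of $S^*$ is

$$\theta_1^*=\phi\sqrt\lambda/\sigma_Y=\chi\sqrt\lambda\,q_Y.$$

We apply Lemma 2 with the ideal design $(C,G_0,S^*,u,G_2)$. In its matrix $H$, the last two regressors form separate diagonal blocks $\bar w^*\tau^2$ and $\bar w^*$.

*A reference fit.* Let $\ell^2=(UU^T)_{11}-d/(1-r^2)$, so that $\ell=L_{11}+o_P(1)$. Fit $Y$ on $(C,G_0,G_1+\ell e_Y)$, obtaining the estimate $\check\theta$ and the residual $\check\epsilon$.

The last regressor is within $o_P(\sqrt{n\lambda})$ of $S^*$. The gradient at $\theta^*$ therefore has norm $O_P(\sqrt{nm})+o_P(n\sqrt\lambda)=o_P(n\sqrt\lambda)$. By (A5),

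$$\|\check\theta-\theta^*\|=o_P(\sqrt\lambda),\qquad \|v\|=o_P(\sqrt n),\quad\text{where }v=\check\epsilon-\sigma_Y\bar\epsilon.$$

By independence, $G_2^Tv=o_P(\sqrt n)$. We claim that also $u^Tv=o_P(\sqrt n)$. Let $P_C$ and $P_{CY}$ be the projections onto the spans of $C$ and $(C,Y)$, and split $u$ into three parts.

- Since $P_C\check\epsilon=0$, the vector $P_Cv=-\sigma_YP_C\bar\epsilon$ is independent of $u$. Thus $u^TP_Cv=O_P(\|v\|)$.
- The projection $P_{CY}-P_C$ has rank at most one and is independent of $u$. Its contribution is also $O_P(\|v\|)$.
- The conditional law of $(a,b)$ depends on $\mathcal C$ only through $r$. Both $r$ and $C^Te_X$ are functions of $(Y,C,P_{CY}u,\|u\|)$. Given these four variables, $(a,b)$ and the Gaussian array, the vector $v$ is therefore fixed and $(I-P_{CY})u$ is uniform on its sphere. This part contributes $O_P(\|v\|)$ as well.

*The actual fit.* Modulo the span of $C$, we have $e_X=u/(\sqrt n\,\hat\sigma_X)$, where $\hat\sigma_X\to1$ in probability. By (A7), the full model can be written with the regressors

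$$C,\quad G_0,\quad G_1+(\ell+\alpha_1)e_Y,\quad u,\quad G_2-(f^TG_2)e_Y,$$

where $\alpha_1=O_P(1)$. Call the last three coefficients $\theta_1$, $\theta_u$ and $\theta_2$. In this parametrization,

$$\beta_j=\theta_u-\frac{(L_{21}-g^TG_1)\theta_1+(L_{22}-g^TG_2)\theta_2}{\sqrt n\,\hat\sigma_X}.\tag{A9}$$

By the mean value theorem, the residual at $(\check\theta,0,0)$ is $\check\epsilon-\alpha_1\check\theta_1\tilde We_Y$. The diagonal weights $\tilde W$ are bounded and approach $W^*$ in mean square. The Cauchy-Schwarz inequality then gives $\|(\tilde W-W^*)e_Y\|=o_P(1)$. By independence, $u^TW^*e_Y$ and $G_2^TW^*e_Y$ are $O_P(1)$.

The score at this point therefore has norm $O_P(\sqrt n)$. Up to $o_P(\sqrt n)$, its last two entries are $\sigma_Yu^T\bar\epsilon$ and $\sigma_Y\{G_2-(f^TG_2)e_Y\}^T\bar\epsilon$. Since $e_Y^T\bar\epsilon/\sqrt n=q_Y+o_P(1)$, equation (A5) gives $\hat\theta_1=\theta_1^*\{1+o_P(1)\}$ and

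$$\sqrt n\,\hat\theta_u=\chi\frac{u^T\bar\epsilon}{\tau^2\sqrt n}+o_P(1),\qquad \sqrt n\,\hat\theta_2=\chi\Big(\frac{G_2^T\bar\epsilon}{\sqrt n}-q_Yf^TG_2\Big)+o_P(1).\tag{A10}$$

#### A.5.4 The limiting variance

Write (A9) as $\beta_j=c^T\theta$. Then

$$c^TH^{-1}c=\frac{\tau^{-2}+\lambda}{\bar w^*}+o_P(1)=\frac1{q_X\bar w^*}+o_P(1).$$

In the linear case, the mean squared residual is $\phi+o_P(1)$, which also verifies Remark 4. In both cases, (A6) gives

$$T=\{1+o_P(1)\}\sqrt{q_X/q_Y}\;\sqrt n\,\hat\beta_j/\chi.$$

Put $X'=(X-\rho\bar Y)/(1-\rho^2)$ and $Y'=(\bar Y-\rho X)/(1-\rho^2)$. Substituting (A8) and (A10) into (A9) yields (4), with

$$T_0=\sqrt{q_X/q_Y}\,\Big(n^{-1/2}\sum_{i=1}^n\psi_i-q_Y\Omega\Big)+o_P(1).$$

Here the $\psi_i$ are independent copies of

$$\psi=\Big(\frac u{\tau^2}-\sqrt\lambda\,G_2\Big)\bar\epsilon+\sqrt\lambda\,q_Y(X'G_1+Y'G_2).$$

The error $\bar\epsilon$ is orthogonal to $X$ and to every function of $(C,S^*)$. Hence $\mathbb E\bar\epsilon^2=\mathbb E\bar\epsilon\bar Y=q_Y$ and $\mathbb E\bar\epsilon G_1=-\sqrt\lambda\,q_Y$. It follows that $\mathbb E\psi=0$ and

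$$\mathbb E\psi^2=\frac{q_Y}{q_X}+\frac{2\lambda q_Y^2}{1-\rho^2}-\frac{4\lambda q_Y^2}{1-\rho^2}+o(1),$$

where the three terms come from the two squares and the cross product.

Lyapunov's theorem applies to the sum of the $\psi_i$. This sum is a function of $(\mathcal C,G_1,G_2)$, so it is asymptotically independent of $\Omega$. By (A8), the term $q_Y\Omega$ adds the variance $2\lambda q_Y^2/(1-\rho^2)$. The total variance is $q_Y/q_X+o(1)$, and therefore $T_0\xrightarrow{d}\mathcal N(0,1)$. ∎
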